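# Randomized Directional Search versus Finite Differencing on High-Dimensional Quadratics

Claude

*Autonomous unpublished manuscript*

**Key words:** derivative-free optimization, directional search, oracle complexity, over-relaxation, random matrices

**AMS Subject Classification:** 90C56, 90C60, 65F10, 60B20

## Abstract

We ask whether a method that sees only function values can converge faster, per evaluation, than the best gradient method driven by finite differences. We consider convex quadratics with condition number at most $\kappa$, and a budget of $tn$ exact evaluations, as the dimension $n$ tends to infinity. For deterministic methods the answer is no: finite-difference Chebyshev iteration is minimax optimal. For randomized methods and large $\kappa$ the answer is yes: a directional search improves the worst-case exponential rate by a factor of at least $1.05$. No method improves it by a factor greater than $2$. When the Hessian is a shifted Gaussian matrix, we find the optimal error exactly, for every $\kappa$ and $t$. It solves a delay equation, and an over-relaxed cyclic search comes arbitrarily close to it. As $\kappa$ grows, its rate approaches twice the best rate of any gradient method.

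## 1 Introduction and Motivation

Leventhal and Lewis [7] asked whether randomization can help simple directional searches converge well when cost is measured in function evaluations. They began by observing that $n$ random line searches on a convex quadratic make about as much progress as one steepest descent step, whose gradient costs $n$ evaluations. Accelerated methods tie in the same way [9]. Since these comparisons are only of orders of magnitude, they leave open whether anything is gained over finite differencing. Here we decide that question, comparing all methods that use function values.

Our framework is as follows. Fix $\kappa>1$, and set
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mu=(1-q)^2,\qquad L=(1+q)^2,$$
so that $L/\mu=\kappa$. We minimize $f(x)=\frac12x^TAx-b^Tx$ on $\mathbf R^n$, where $b$ is a known unit vector and the unknown symmetric matrix $A$ has its eigenvalues in $[\mu,L]$. Equivalently,
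$$A=(1+q^2)I-qB,\qquad \|B\|_2\le2. \tag{1.1}$$
With $x^*=A^{-1}b$, the *loss* of an output $\hat x$ is $\min\{1,\|\hat x-x^*\|^2/\|x^*\|^2\}$. Consider the smallest worst-case expected loss achievable with $tn$ evaluations. We denote its upper limit as $n\to\infty$ by $e_{\rm det}(t)$ for deterministic methods and by $e_{\rm ran}(t)$ for randomized ones.

Evaluations and arithmetic are exact, and all decision rules are measurable. Forward differences give $r$ directional derivatives at a point, to any accuracy, from $r+1$ evaluations. Our algorithms depend continuously on these derivatives, so we treat them as exact. Our lower bounds allow each evaluation to be replaced by any adaptively chosen *measurement* $\langle M,A\rangle=\operatorname{tr}(MA)$. A function value, a directional derivative and a directional second derivative are each one measurement, and an exact line search takes two.

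The answer involves the function $m$ defined by
$$m(t)=1\quad(t<0),\qquad m(t)=q^2\int_{t-1}^tm(s)\,ds\quad(t\ge0). \tag{1.2}$$
If $\lambda$ is the positive root of $q^2(e^\lambda-1)=\lambda$, then comparison with exponential solutions gives $e^{-\lambda(t+1)}\le m(t)\le e^{-\lambda t}$ for $t\ge0$. Since $e^{\lambda/2}<(e^\lambda-1)/\lambda<e^\lambda$, we have
$$1<\frac{\lambda}{2\log(1/q)}<2, \tag{1.3}$$
and this ratio tends to $2$ as $\kappa\to\infty$.

**Theorem 1.4**

(a) *For every $\kappa$ and every non-integer $t>0$, with $k=\lceil t\rceil$,*
$$e_{\rm det}(t)=\Big(\frac{2q^k}{1+q^{2k}}\Big)^2.$$
*Finite-difference Chebyshev iteration attains this value.*

(b) *For every sufficiently large $\kappa$, there is a constant $C_\kappa$ such that $e_{\rm ran}(t)\le C_\kappa\,q^{2.1t}$ for all $t>0$.*

(c) *For every $\kappa$ and $t>0$, we have $e_{\rm ran}(t)\ge m(t)\ge q^{4(t+1)}$.*

For a natural random problem we can say more. We call the Hessian *Gaussian* if $A=(1+q^2)I-qG$, where $G$ is $\sqrt{2/n}$ times a standard Gaussian element of the space $\mathbf S^n$ of symmetric matrices. The extreme eigenvalues of $A$ then converge to $\mu$ and $L$.

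**Theorem 1.5** *Suppose the Hessian is Gaussian, and fix $\kappa>1$ and $t>0$. As $n\to\infty$, the smallest expected loss achievable with $tn$ evaluations, or with $tn$ measurements, converges to $m(t)$. Algorithm 4.3, with sufficiently many blocks, comes arbitrarily close to this limit. By contrast, any method whose information consists of a fixed number $k$ of gradients has expected loss at least $q^{2(k+1)}-o(1)$.*

The optimality of Chebyshev iteration among deterministic gradient methods is classical [8], and lower bounds for randomized gradient methods appear in [3] and [12]. Order-of-magnitude lower bounds for exact function values were recently proved in [6] and [4]. The latter also treats a value of a random quadratic as a linear measurement. For finite sums, deterministic and randomized methods were separated in [16].

The idea behind our algorithms has a long history. Serial updates roughly double the speed of decoding algorithms [13], and over-relaxation has a similar advantage on consistently ordered matrices [17]. Algorithm 4.3 is a linear form of approximate message passing with partial updates, a class analyzed in [11]. The memory terms in Algorithm 4.5 follow the approach of [10] and [5] to rotationally invariant matrices. For certain Gaussian models, message passing is known to be optimal among methods using full matrix-vector products [2]. To our knowledge, the exact lower bounds for arbitrary measurements and the worst-case improvement in Theorem 1.4(b) are new.

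Section 2 treats deterministic methods, Section 3 proves the randomized lower bounds, and Section 4 presents the algorithms.

We end this section by noting that, on a smaller class of problems, the gain from randomization is unbounded. Consider an exact line search along a standard Gaussian direction $d$, from a point with gradient $g$. By the Cauchy–Schwarz inequality, the expected decrease in $f$ is
$$\mathbf E\,\frac{(d^Tg)^2}{2d^TAd}\ \ge\ \frac{(\mathbf E|d^Tg|)^2}{2\operatorname{tr}A}\ \ge\ \frac{2\mu}{\pi\operatorname{tr}A}\,\big(f(x)-f(x^*)\big).$$
Bounds of this kind appear in [14]. Each search takes two new evaluations. So if $\operatorname{tr}A\le2n\mu$, plain random search has limiting expected loss at most $\kappa e^{-t/(2\pi)}$. We will see that on this same class no deterministic method exceeds the rate $2\log(1/q)\sim4/\sqrt\kappa$.

## 2 Deterministic Methods

The classical adversary reveals one vector of a tridiagonalizing basis for each gradient. We show that it can conceal each vector for almost $n$ measurements. Throughout the paper, asymptotic notation refers to $n\to\infty$ unless stated otherwise.

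**Theorem 2.1** *Let $k>t$ be an integer. Every deterministic method making at most $tn$ measurements has worst-case loss at least $(2q^k/(1+q^{2k}))^2-o(1)$, even among Hessians satisfying $\operatorname{tr}A\le2n\mu$.*

**Proof** Choose $\mu<\mu'<L'<L$ with $\mu'<2\mu$. Let $T$ be the value of the $k$th Chebyshev polynomial at $(L'+\mu')/(L'-\mu')$.

We first recall a hard problem in dimension $k+1$. Let $\lambda_0,\dots,\lambda_k$ be the Chebyshev extreme points of $[\mu',L']$, with Lagrange polynomials $p_0,\dots,p_k$. The numbers $p_i(0)$ alternate in sign, so the positive weights $w_i=|p_i(0)|/T$ sum to one. For any polynomial $p$ of degree at most $k$ with $p(0)=1$, interpolation gives
$$\sum_iw_ip(\lambda_i)^2\ge\Big(\sum_iw_i|p(\lambda_i)|\Big)^2\ge T^{-2}.$$
Put $\Lambda=\operatorname{Diag}(\lambda_i)$ and $z=(\sqrt{w_i})$. Then $z$ has distance at least $1/T$ from the span of $\Lambda z,\dots,\Lambda^kz$. In the Lanczos basis generated by $\Lambda z$, the matrix $\Lambda$ becomes a tridiagonal matrix $J$, indexed by $0,\dots,k$, and the vector $y=J^{-1}e_0$ satisfies
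$$|y_k|\ge\|y\|/T. \tag{2.2}$$

Now divide the measurements into $k$ phases, each of length at most $(1-\delta)n$, where $\delta>0$ is fixed. Let $W_j\subset\mathbf S^n$ be the span of the measurement matrices from the first $j$ phases. Let $Q_j=\sum M^2$, summed over an orthonormal basis of $W_j$, so that $\operatorname{tr}Q_j\le tn$.

Start with $v_0=b$ and $A_0=\mu'I+(J_{00}-\mu')v_0v_0^T$. During phase $j$, answer according to $A_{j-1}$. At the end of the phase, choose a unit vector $v_j$ orthogonal to its predecessors, and set
$$\Delta_j=J_{j-1,j}(v_{j-1}v_j^T+v_jv_{j-1}^T)+(J_{jj}-\mu')v_jv_j^T,\qquad A_j=A_{j-1}+\Delta_j-P_{W_j}\Delta_j,$$
where $P_{W_j}$ denotes orthogonal projection. This update preserves every answer given so far.

We claim that $v_j$ can be chosen so that
$$v_j^TQ_jv_j=O(1),\qquad \sum_M(v_j^TMv_{j-1})^2=O(1/n),\qquad \sum_M(v_j^TMv_j)^2=O(1/n), \tag{2.3}$$
where the sums run over an orthonormal basis of $W_j$. The first estimate is trivial for $j=0$. Assuming it for $j-1$, extend an orthonormal basis of $W_{j-1}$ to one of $W_j$. Let $S$ be the subspace orthogonal to $v_0,\dots,v_{j-1}$ and to $Mv_{j-1}$ for each new basis element $M$. Its dimension $r$ is at least $\delta n-k$. For $v$ uniform on the unit sphere of $S$,
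$$\mathbf E\,v^TQ_jv\le\frac{tn}r,\qquad \mathbf E\sum_M(v^TMv_{j-1})^2\le\frac{v_{j-1}^TQ_{j-1}v_{j-1}}r,$$
and, by Bessel's inequality,
$$\mathbf E\sum_M(v^TMv)^2=\sum_M\frac{\langle M,P_S\rangle^2+2\|P_SMP_S\|_F^2}{r(r+2)}\le\frac{r+2tn}{r(r+2)}.$$
By Markov's inequality, some $v$ satisfies all three bounds up to a factor of four. This proves the claim.

Hence $\|P_{W_j}\Delta_j\|_F=O(n^{-1/2})$ for each $j$. Up to an error of this size, $A_k$ acts as $J$ on the span of $v_0,\dots,v_k$ and as $\mu'I$ on its complement. For large $n$ it therefore satisfies the eigenvalue and trace constraints, and its minimizer is $\sum_jy_jv_j+o(1)$.

Replacing $v_k$ by $-v_k$ preserves (2.3) and all the answers. The two resulting minimizers have norm $\|y\|+o(1)$ and lie $2|y_k|+o(1)$ apart. By Inequality 2.2, the output has loss at least $T^{-2}-o(1)$ on one of them. Finally, $T\to(q^k+q^{-k})/2$ as $[\mu',L']$ increases to $[\mu,L]$. $\square$

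For non-integer $t$ and large $n$, the budget pays for $\lfloor t\rfloor$ gradients. These suffice to form a point with error $p(A)x^*$, where $p$ is the normalized Chebyshev polynomial of degree $\lceil t\rceil$. Theorem 1.4(a) follows.

## 3 Randomized Methods and Gaussian Hessians

In this section the Hessian is Gaussian and $N=\lfloor tn\rfloor$. We may fix the random choices of the method, since all error terms below are uniform over methods. By orthogonalizing and replacing redundant queries, we may also assume that the measurement matrices $M_1,\dots,M_N$ are orthonormal.

Let $W_k$ be the span of $M_1,\dots,M_k$, and let $U_k$ be its orthogonal complement in $\mathbf S^n$. By induction, the numbers $\langle M_j,G\rangle$ are independent normal variables with variance $2/n$. Given the first $k$ of them, the component of $G$ in $U_k$ is still a centered isotropic Gaussian with that variance.

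We use two standard facts [1]: the spectral distribution of $G$ converges to the semicircle law on $[-2,2]$, and for each $\delta>0$ the event $\|G\|_2>2+\delta$ has exponentially small probability. The orthonormal polynomials of the semicircle law satisfy $\chi_{-1}=0$, $\chi_0=1$ and
$$s\chi_j(s)=\chi_{j+1}(s)+\chi_{j-1}(s),\qquad \frac1{1+q^2-qs}=\sum_{j\ge0}q^j\chi_j(s). \tag{3.1}$$
Let $\phi$ be a smooth, compactly supported function equal to $(1+q^2-qs)^{-1}$ near $[-2,2]$. Put $R=\phi(G)$ and $x=Rb$. Both are uniformly bounded, and outside an exponentially unlikely event they equal $A^{-1}$ and $x^*$. By Equation 3.1 and orthogonal invariance, $\operatorname{tr}R/n\to1$ and $\|x\|^2\to(1-q^2)^{-1}$ in probability.

A sum indexed by a subspace of $\mathbf S^n$ will mean a sum over an orthonormal basis. For any square matrix $X$,
$$\sum_{E\in\mathbf S^n}EXE=\tfrac12\big((\operatorname{tr}X)I+X^T\big). \tag{3.2}$$
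Our main object is the positive semidefinite matrix
$$S_k(y)=2\sum_{E\in U_k}Eyy^TE=\|y\|^2I+yy^T-2\sum_{j\le k}M_jyy^TM_j. \tag{3.3}$$
For fixed $y$, it is $n$ times the conditional covariance of $Gy$. The first lemma shows that uncertainty about this product forces uncertainty about the minimizer.

**Lemma 3.4** *Let $0\le k\le N$, and let $V\subset\mathbf R^n$ be a subspace of dimension $O(\sqrt n)$ determined by the first $k$ answers. Then*
$$\mathbf E\operatorname{dist}(x,V)^2\ \ge\ \frac{q^2}n\,\mathbf E\operatorname{tr}S_k(x)-o(1).$$

**Proof** Write $U=U_k$, $W=W_k$, $S=S_k(x)$ and $\sigma=\mathbf E\operatorname{tr}S/n$. Let $P$ be the projection onto $V^\perp$. Condition on the first $k$ answers and define
$$h=\sum_{E\in U}\Big(\langle E,G\rangle Ex-\frac2nE\,\partial_Ex\Big),$$
where $\partial_E$ differentiates with respect to $G$ in the direction $E$. Gaussian integration by parts gives
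$$\mathbf E\langle Px,h\rangle=\frac2n\,\mathbf E\sum_{E\in U}\langle P\partial_Ex,Ex\rangle,\qquad \mathbf E\|h\|^2=\sigma+\frac4{n^2}\,\mathbf E\sum_{E,F\in U}\langle E\partial_Fx,F\partial_Ex\rangle.$$
Outside the exceptional event, $\partial_Ex=qREx$. On that event both sums are polynomially bounded in $n$, so substituting this formula introduces only an $o(1)$ error. We will show that
$$\mathbf E\|h\|^2=\sigma+o(1),\qquad \mathbf E\langle Px,h\rangle=q\sigma+o(1). \tag{3.5}$$
Expanding $\mathbf E\|Px-qh\|^2\ge0$ then proves the lemma.

For the first estimate, define $\Gamma(U',U'')=\sum_{E\in U',F\in U''}\langle ERFx,FREx\rangle$. By symmetry,
$$\Gamma(U,U)=\Gamma(U,\mathbf S^n)-\Gamma(W,\mathbf S^n)+\Gamma(W,W).$$
For any subspace $U'$, Equation 3.2 and the Cauchy–Schwarz inequality give
$$\Gamma(U',\mathbf S^n)=\frac12\sum_{E\in U'}\Big(\operatorname{tr}(RE)\,x^TREx+\|REx\|^2\Big)=O(n).$$
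Equation 3.3 shows that $\sum_jM_jxx^TM_j\preceq\|x\|^2I$, so
$$|\Gamma(W,W)|\le\sum_{i,j\le k}\|M_iRM_jx\|^2\le k\|R\|_2^2\|x\|^2=O(n).$$
This proves the first estimate.

For the second, we have $\mathbf E\langle Px,h\rangle=(q/n)\,\mathbf E\operatorname{tr}(PRS)+o(1)$. Since $\|S\|_2$ is bounded and $\dim V=o(n)$, we may remove $P$. It remains to prove $\mathbf E\operatorname{tr}((R-I)S)=o(n)$.

Form $G'$ by resampling the component of $G$ in $W$. Then $G'$ has the same law as $G$, is independent of the first $k$ answers, and satisfies $\mathbf E\|G-G'\|_F^2=4k/n$. With $\tau=\operatorname{tr}\phi(G')/n$, write $R-I=X+Y$, where
$$X=\phi(G')-\tau I,\qquad Y=\phi(G)-\phi(G')+(\tau-1)I.$$
A Lipschitz function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. Hence $\mathbf E\|Y\|_F=o(\sqrt n)$, and so $\mathbf E|\operatorname{tr}(YS)|=o(n)$.

Since $X$ has trace zero,
$$\operatorname{tr}(XS)=x^TXx-2x^T\Psi(X)x,\qquad\text{where }\Psi(X)=\sum_{j\le k}M_jXM_j.$$
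The law of $X$ is invariant under orthogonal conjugation, which acts irreducibly on the traceless symmetric matrices. Its second-moment operator on that space is therefore a multiple of the identity. The multiple is $O(1/n)$, because $\|X\|_F^2=O(n)$. The map $\Psi$ is independent of $X$, and its squared Hilbert–Schmidt norm is at most $\sum_{i,j}\langle M_i,M_j\rangle^2=k$. Thus $\mathbf E\|\Psi(X)\|_F^2=O(1)$, which completes the proof. $\square$

The second lemma is the source of the delay in Equation 1.2. Let $V_j$ be the span of those eigenvectors of $Q_j=\sum_{i\le j}M_i^2$ whose eigenvalues exceed $\sqrt n$, and let $V_j=\{0\}$ for $j\le0$. Since $\operatorname{tr}Q_j=j$, we have $\dim V_j\le t\sqrt n$.

**Lemma 3.6** *Uniformly over all outcomes and all $0\le k\le N$,*
$$\operatorname{tr}S_k(x)\ \ge\ \sum_{i=1}^n\operatorname{dist}(x,V_{k-i})^2-o(n).$$

**Proof** Let $Z_j(y)=\sqrt2\,[M_1y,\dots,M_jy]$, and denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Since $S_j(y)\succeq0$, Equation 3.3 gives
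$$\sigma_1(Z_j(y))\le\sqrt2\|y\|,\qquad \sigma_2(Z_j(y))\le\|y\|. \tag{3.7}$$
Let $y_j$ be the projection of $x$ onto $V_j$, and let $r=\lceil n^{3/4}\rceil$. We have $\|Z_j(x-y_j)\|_F^2\le2\sqrt n\|x\|^2$, so $\sigma_{r+1}(Z_j(x-y_j))=o(1)$.

The matrix $Z_k(x)$ is obtained from $Z_{k-i}(x)$ by appending $i$ columns. Weyl's inequalities and (3.7) therefore give
$$\sigma_{i+r+2}(Z_k(x))\le\sigma_{r+2}(Z_{k-i}(x))\le\|y_{k-i}\|+o(1).$$
When $i\ge k$, the left side is zero and the bound is trivial. Using (3.7) again for the first $r+2$ singular values,
$$\operatorname{tr}S_k(x)=(n+1)\|x\|^2-\sum_{i=1}^n\sigma_i(Z_k(x))^2\ \ge\sum_{i=1}^{n-r-2}\big(\|x\|^2-\|y_{k-i}\|^2\big)-o(n).$$
The omitted $r+2$ terms total $o(n)$. $\square$

To combine the lemmas, for a positive integer $K$ define
$$m^K_k=1\quad(k<0),\qquad m^K_k=\frac{q^2}K\sum_{i=1}^Km^K_{k-i}\quad(k\ge0). \tag{3.8}$$
An error of at most $\delta$ in each step of this recursion changes its solution by at most $\delta/(1-q^2)$. The function $m$ is constant on $t<0$ and Lipschitz on $t\ge0$, so its samples satisfy the recursion up to $O(1/K)$. Hence $m^K_k=m(k/K)+O(1/K)$, uniformly in $k$. The same stability shows that $m(t)$ is continuous in $q$.

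**Proof of the lower bounds in Theorem 1.5** Let $d_k=\mathbf E\operatorname{dist}(x,V_k)^2$. Lemmas 3.4 and 3.6 give
$$d_k\ge\frac{q^2}n\sum_{i=1}^nd_{k-i}-o(1)\qquad(0\le k\le N),$$
and $d_k=\mathbf E\|x\|^2$ for $k<0$. Therefore $d_k\ge m^n_k\,\mathbf E\|x\|^2-o(1)$. Apply the lemmas once more, with $k=N$ and with $V$ spanned by the output, to obtain
$$\mathbf E\operatorname{dist}(x,V)^2\ge m(t)\,\mathbf E\|x\|^2-o(1).$$
The loss is at least $\operatorname{dist}(x^*,V)^2/\|x^*\|^2$, and $\|x\|^2$ converges in probability to a positive constant. So the expected loss is at least $m(t)-o(1)$.

For a gradient method, let $Y_j$ be the span of the first $j$ query points, counting the output as point $k+1$. Enlarging these spaces if necessary, we may assume $\dim Y_j=j$. After $j$ gradients, the unmeasured subspace consists of the symmetric matrices vanishing on $Y_j$. By Equation 3.2, the corresponding matrix (3.3) has trace $(n-j+1)\operatorname{dist}(x,Y_j)^2$. Lemma 3.4 now gives
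$$\mathbf E\operatorname{dist}(x,Y_{j+1})^2\ge q^2\,\mathbf E\operatorname{dist}(x,Y_j)^2-o(1),$$
and we apply this for $j=0,\dots,k$. $\square$

A Gaussian Hessian with parameter $q'<q$ has its eigenvalues in $[\mu,L]$ with probability tending to one. Letting $q'\uparrow q$ and using Inequality 1.3 proves Theorem 1.4(c).

## 4 Directional Search Algorithms

### Random Blocks in High Dimension

Fix an integer $K\ge2$. Choose a uniformly random orthonormal basis, and divide it into $K$ blocks whose sizes differ by at most one. Let $P_0,\dots,P_{K-1}$ be the corresponding projections, with indices read modulo $K$. Computing $P_kBx$, or equivalently $P_k\nabla f(x)$, takes at most $\lceil n/K\rceil+1$ evaluations. With $\omega=\exp(2\pi\sqrt{-1}/K)$, set
$$D=\sum_k\omega^kP_k,\qquad\text{so that}\qquad KP_k=\sum_{j=0}^{K-1}\omega^{-jk}D^j.$$

Consider a sequence of problems, independent of the basis, with $\|B\|_2\le2+o(1)$. Suppose that the spectral distribution of $B$ converges to $\nu$, and that its spectral measure at the vector $b$ converges to $\nu_b$. A *word* is an expression
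$$p_r(B)D^{j_r}p_{r-1}(B)\cdots D^{j_1}p_0(B)b\qquad(r\ge0),$$
where $1\le j_i<K$ and the $p_i$ are fixed polynomials with $\int p_i\,d\nu=0$ for $0<i<r$. Every polynomial in $B$ and $D$, applied to $b$, is a linear combination of words. The next lemma is a vector form of Voiculescu's asymptotic freeness [15].

**Lemma 4.1** *The inner product of two words converges in probability. The limit is zero unless they have the same $r$ and the same exponents $j_i$, in which case it is $\langle p_0,p_0'\rangle_{L^2(\nu_b)}\prod_{i=1}^r\langle p_i,p_i'\rangle_{L^2(\nu)}$.*

**Proof** We first show that a word with $r\ge1$ is asymptotically orthogonal to $b$. Let $O$ be the random basis matrix, and separate real and imaginary parts. The word is then computed by applying $O^T$ and $O$ alternately. Between successive applications stands a bounded deterministic symmetric matrix $X$ with trace $o(n)$.

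Reveal $O$ only as it is needed. Suppose the current input $y$ is asymptotically orthogonal to the subspace already revealed on its side, as is true initially. Its image is then $\|y\|g+o(1)$, where $g$ is uniform on the unit sphere orthogonal to the subspace revealed on the other side. That subspace has bounded dimension, so $Xg$ is asymptotically orthogonal to it. The trace condition makes $Xg$ asymptotically orthogonal to $g$ as well. The hypothesis therefore persists. At the last step, $b^Tp_r(B)g\to0$, as required.

Now consider two words, and move all factors to one side of the inner product. If either word has $r=0$, we are done. Otherwise, split the product of the two outer polynomials into its $\nu$-mean and a remainder of mean zero. The remainder contributes zero in the limit, by the first part. So does the mean, unless the two adjacent powers of $D$ cancel. In that case both words become shorter, and induction applies. $\square$

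The limiting inner products define a complex Hilbert space $\mathcal H$. On it, $D$ is unitary and $B$ is self-adjoint with norm at most $2$. By polynomial approximation, $\mathcal H$ contains $x^*=A^{-1}b$. For any fixed number of steps, the errors of the algorithms below converge in probability to their values in $\mathcal H$.

Let $\mathcal H_1$ be the closed span of the words with $r=0$ or $\int p_r\,d\nu=0$. For $h_1,\dots,h_{K-1}\in\mathcal H_1$ and continuous $p$, Lemma 4.1 gives
$$\Big\|p(B)\sum_{j=1}^{K-1}D^jh_j\Big\|^2=\int|p|^2d\nu\ \sum_{j=1}^{K-1}\|h_j\|^2. \tag{4.2}$$
If $\int p\,d\nu=0$, the vector on the left lies in $\mathcal H_1$.

### An Over-Relaxed Cyclic Search

**Algorithm 4.3** *Set $x_0=b$, and $x_k=0$ for $k<0$. For $k=0,1,2,\dots$*

1. *Form the average $\bar x_k=\frac1K\sum_{i=1}^Kx_{k-i}$.*
2. *Compute $P_k\nabla f(x_k)$, and set $x_{k+1}=x_k-P_k\nabla f(x_k)+q^2P_k(x_k-\bar x_k)$.*

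After the first sweep, the last term is just $(q^2/K)P_k(x_k-x_{k-K})$. A Gaussian Hessian has curvature close to $1+q^2$ in each search direction. So for large $K$, the method essentially overshoots each line search by the factor $1+q^2$, which is Young's relaxation parameter [17].

**Proof of the upper bound in Theorem 1.5** Condition on $G$. Both $\nu$ and $\nu_b$ are the semicircle law. Define an operator $\ell$ on $\mathcal H$ by replacing the outermost polynomial $\chi_i$ of a word by $\chi_{i+1}$. By Lemma 4.1, $\ell$ is an isometry with range in $\mathcal H_1$. Its adjoint annihilates $b$, and also $D^j\mathcal H_1$ for $1\le j<K$. Together with Equation 3.1, this gives
$$B=\ell+\ell^*,\qquad \ell^*P_k\ell=\frac1KI,\qquad x^*=b+q\ell x^*.$$

We claim that, for all $k\ge0$,
$$x_k=b+q\sum_{i=1}^KP_{k-i}\,\ell x_{k-i}.$$
This is true for $k=0$. If it holds for $k$, then $\ell^*x_k=q\bar x_k$. The update therefore becomes
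$$x_{k+1}=(I-P_k)x_k+P_k(b+qBx_k-q^2\bar x_k)=(I-P_k)x_k+P_k(b+q\ell x_k),$$
which proves the claim for $k+1$.

Subtracting the equation for $x^*$ and using orthogonality of the blocks,
$$\|x_k-x^*\|^2=q^2\sum_{i=1}^K\|P_{k-i}\,\ell(x_{k-i}-x^*)\|^2=\frac{q^2}K\sum_{i=1}^K\|x_{k-i}-x^*\|^2.$$
Thus the limiting loss of $x_k$ is exactly the number $m^K_k$ of Equation 3.8. For large $n$, the budget pays for at least $\lfloor tK\rfloor-1$ steps. Now let $K\to\infty$. $\square$

### A Method for Arbitrary Hessians

The preceding proof depends on the semicircle law. For a general spectrum, we replace the moving average by a filter designed to damp the error caused by sampling only one block.

For complex $|w|<1$ and $s\in[-2,2]$, define
$$F(w,s)=\frac1{1-ws+w^2},\qquad \bar F(w)=\int F(w,s)\,d\nu(s),$$
$$H(w,s)=\frac{F(w,s)}{\bar F(w)}-1,\qquad V(w)=\int|H(w,s)|^2d\nu(s).$$
Notice that $H(0,s)=0$ and $\int H(w,s)\,d\nu(s)=0$.

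**Lemma 4.4** *For every probability measure $\nu$ on $[-2,2]$,*
$$|\bar F(w)|\ge\frac{1-|w|}{2(1+|w|)},\qquad \frac{V(w)}{1+V(w)}\le U(|w|),\quad\text{where }U(y)=\frac{4y^2}{(1+y^2)^2}.$$

**Proof** Let $C=(1+|w|^2)/(1-|w|^2)$. The image of $\{|z|\le|w|\}$ under $z\mapsto(1-z)/(1+z)$ is the disc
$$\{Y:\ |Y|^2\le2C\operatorname{Re}Y-1\},$$
which is invariant under $Y\mapsto1/Y$. It contains $(1-ws+w^2)/(1-w^2)$ for $s=\pm2$, and hence for all $s\in[-2,2]$. It therefore contains $Y(s)=(1-w^2)F(w,s)$ and its mean $Y_0=(1-w^2)\bar F(w)$. This gives the first bound. Moreover,
$$\int|Y|^2d\nu\le2C|Y_0|-1\le C^2|Y_0|^2.$$
Hence $1+V(w)\le C^2$, which is the second bound. $\square$

Given $\rho>1$, a *filter* is an analytic function $u$ on $|z|<\rho$, with real Taylor coefficients, such that
$$\sup|u|<1,\qquad u(1)=q,\qquad u(0)=u(\omega)=\cdots=u(\omega^{K-1})=0.$$
It determines two real power series,
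$$c(z)=u\,\bar F(u)=\sum_{i\ge1}c_iz^i,\qquad a(z)=u+\frac{1-1/\bar F(u)}u=\sum_{i\ge0}a_iz^i,$$
where $u=u(z)$ and the singularity at $u=0$ is removable.

**Algorithm 4.5** *For $k=0,1,2,\dots$*

1. *Form $x_k=K\sum_{i=1}^kc_iP_{k-i}g_{k-i}$.*
2. *Compute the block $P_kg_k$ of the vector $g_k=b/q+Bx_k-\sum_{i=0}^ka_ix_{k-i}$.*

**Proposition 4.6** *Suppose that, for some $\theta<1$ and almost every $z$ with $|z|=\rho$,*
$$\sum_{j=0}^{K-1}\frac{V(u(\omega^jz))}{1+V(u(\omega^jz))}\le\theta. \tag{4.7}$$
*Then Algorithm 4.5 satisfies $\|x_k-x^*\|\le C\rho^{-k}\|x^*\|$ in $\mathcal H$, where $C$ depends only on $u$, $K$, $\rho$ and $\theta$.*

**Proof** Introduce the formal power series $x(z)=\sum x_kz^k$ and $g(z)=\sum g_kz^k$, and write
$$\beta(z)=\frac b{q(1-z)},\qquad (\Phi g)(z)=\sum_{j=1}^{K-1}D^jg(\omega^{-j}z).$$
The algorithm reads $x=c(g+\Phi g)$ and $g=\beta+(B-a)x$. Since $1+ca-cB=\bar F(u)(1-uB+u^2)$, these equations give
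$$x=uF(u,B)(\beta+\Phi g),\qquad g=\big(I+H(u,B)\big)\beta+H(u,B)\Phi g. \tag{4.8}$$
The second equation has a unique formal solution, because $H(u(0),B)=0$.

Put $g^0=(I+H(q,B))\beta$ and $\tilde g=g-g^0$. Then
$$\tilde g=h+\mathcal T\tilde g,\qquad\text{where }\ \mathcal T=H(u,B)\Phi,\quad h=\big(H(u,B)-H(q,B)\big)\beta+\mathcal Tg^0.$$
The pole of $\beta$ is cancelled in $h$ because $u(1)=q$. The poles of $\Phi g^0$ are cancelled because $u(\omega^j)=0$. So $h$ is analytic on $|z|<\rho$, with values in $\mathcal H_1$. By Lemma 4.4 and the maximum principle, it is bounded independently of $\nu$ and $\nu_b$.

Since $H(w,\cdot)$ has mean zero, $\mathcal T$ acts on the Hardy space of series $y(z)=\sum y_kz^k$ with $y_k\in\mathcal H_1$ and $\sum\rho^{2k}\|y_k\|^2<\infty$. On $|z|=\rho$, write $v(z)=V(u(z))/(1+V(u(z)))$, so that $0\le v\le\theta$. Integrating over this circle, Equation 4.2 and Inequality 4.7 give
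$$\int(1-v)\|\mathcal Ty\|^2=\int v(z)\sum_{j=1}^{K-1}\|y(\omega^{-j}z)\|^2\le\int(\theta-v)\|y\|^2\le\theta\int(1-v)\|y\|^2.$$
Thus $\mathcal T$ is a strict contraction in an equivalent norm. It follows that $\tilde g$ lies in the Hardy space, with a uniformly bounded norm.

Finally, $x^*=F(q,B)b$, so Equation 4.8 gives
$$x(z)-\frac{x^*}{1-z}=\big(uF(u,B)-qF(q,B)\big)\beta+uF(u,B)\big(\Phi g^0+\Phi\tilde g\big).$$
The poles cancel as before. Hence $\sum\rho^{2k}\|x_k-x^*\|^2$ is uniformly bounded. Since $\|x^*\|\ge1/4$, the result follows. $\square$

It remains to find a single filter that works for every spectrum. We first specify its attenuation at each frequency.

**Lemma 4.9** *There is an even measurable function $\alpha:\mathbf R\to[0,\infty]$ such that*
$$\sum_{j\in\mathbf Z}\operatorname{sech}^2\alpha(\xi+2\pi j)=1\ \text{ almost everywhere},\qquad \frac2\pi\int_0^\infty\frac{\alpha(\xi)}{\xi^2}\,d\xi<0.95.$$

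**Proof** For $|\xi|\le\pi$, let
$$\psi(\xi)=\sum_{j\ne0}\frac1{(\xi+2\pi j)^2}=\frac1{4\sin^2(\xi/2)}-\frac1{\xi^2}.$$
Define $\alpha$ by
$$\tanh^2\alpha(\xi)=2\psi(\xi)\sin^4(\xi/2)\quad(|\xi|\le\pi),\qquad \operatorname{sech}^2\alpha(\xi)=\frac{2\sin^4(\xi/2)}{\xi^2}\quad(|\xi|>\pi).$$
The summation identity is immediate.

The function $\psi$ is a power series in $\xi^2$ with positive coefficients. Since $\psi(0)=\frac1{12}$ and $\psi(\pi)=\frac14-\frac1{\pi^2}$, convexity gives $\psi(\xi)\le\frac1{12}+\frac{\xi^2}{150}$. On $[0,\pi]$ we have $\tanh\alpha\le0.546$, and so $\alpha\le1.13\tanh\alpha$. Therefore
$$\int_0^\pi\frac\alpha{\xi^2}\,d\xi\le\frac{1.13}{\sqrt6}\int_0^\pi\Big(1+\frac{\xi^2}{25}\Big)\frac{\sin^2(\xi/2)}{\xi^2}\,d\xi=\frac{1.13}{\sqrt6}\Big(\frac{\operatorname{Si}(\pi)}2-\frac1\pi+\frac\pi{50}\Big)<0.310,$$
where $\operatorname{Si}(\pi)=1.8519\ldots$ is the sine integral.

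For $\xi>\pi$, the inequality $e^\alpha\le2\cosh\alpha$ gives $\alpha\le\log(\sqrt2\,\xi)-\log\sin^2(\xi/2)$. The first term contributes
$$\int_\pi^\infty\frac{\log(\sqrt2\,\xi)}{\xi^2}\,d\xi=\frac{1+\log(\sqrt2\,\pi)}\pi<0.794.$$
For the second, we use periodicity and the expansion $-\log\sin^2(\xi/2)=2\log2+2\sum_{j\ge1}\cos(j\xi)/j$. Its contribution is
$$-\int_0^\pi\psi(\xi)\log\sin^2(\xi/2)\,d\xi\le\frac{\pi\log2}6+\frac1{150}\Big(\frac{2\pi^3\log2}3-3\pi\zeta(3)\Big)<0.383.$$
The total is less than $1.487$, and $\frac2\pi\cdot1.487<0.95$. $\square$

**Proof of Theorem 1.4(b)** We first construct the filter. Let
$$\Delta_K=\frac1\pi\int_{-\pi}^\pi\frac{\alpha(K\xi)}{4\sin^2(\xi/2)}\,d\xi.$$
By a change of variables and dominated convergence, $\Delta_K/K$ tends to $\frac2\pi\int_0^\infty\alpha(\xi)\xi^{-2}d\xi$ as $K\to\infty$. Fix $K$ with $\Delta_K+1<0.95K$, and set
$$\rho=q^{-1/(0.95K)},\qquad r=1/\rho.$$

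Let $u_0$ be the outer function on the unit disc, positive at the origin, whose boundary modulus at angle $\xi\in(-\pi,\pi]$ is $e^{-\alpha(K\xi)}$. It has real coefficients, and $|u_0|\le1$. The Poisson formula gives
$$-\log u_0(r)=\frac1{2\pi}\int_{-\pi}^\pi\frac{(1-r^2)\,\alpha(K\xi)}{(1-r)^2+4r\sin^2(\xi/2)}\,d\xi\le\Delta_K\sinh(\log\rho).$$
Insert the required zeros by setting
$$u_1(z)=z\,u_0(z)\prod_{j=1}^{K-1}\frac{z-r\omega^j}{1-r\omega^{-j}z}.$$
This preserves both the boundary modulus and the real coefficients. As $r\uparrow1$, each factor in the product has modulus $1-O((1-r)^2)$ at $z=r$. So for all sufficiently large $\kappa$,
$$-\log|u_1(r)|\le(\Delta_K+1)\log\rho+O(\log^2\rho)<0.95K\log\rho=\log(1/q).$$
Hence $\gamma=q/|u_1(r)|$ is less than one, and $u(z)=q\,u_1(rz)/u_1(r)$ is a filter.

We have $U(e^{-\alpha})=\operatorname{sech}^2\alpha$, and $U(\gamma y)\le U(\gamma)U(y)$ for $0\le y\le1$. Lemmas 4.4 and 4.9 therefore give Inequality 4.7, with $\theta=U(\gamma)<1$, for every $\nu$.

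Next we return to finite dimensions. Fix $k$. The coefficients needed to form $x_k$ are polynomials in the first $k$ moments of $\nu$. Estimate these moments by $y^TB^jy$, for one uniformly random unit vector $y$. This costs $k(n+1)$ evaluations, and the estimates differ from $\operatorname{tr}(B^j)/n$ by $o(1)$ in probability, uniformly in $B$.

Condition on estimates with errors $o(1)$, and run Algorithm 4.5 with a fresh basis. We claim that
$$\|x_k-x^*\|\le2C\rho^{-k}\|x^*\|$$
with probability tending to one, uniformly in $A$ and $b$. Otherwise, a sequence of counterexamples would have a subsequence along which both spectral measures converge, contradicting Lemma 4.1 and Proposition 4.6.

Now compute the residual $b-Ax_k$, using $n+1$ evaluations. Repeat the procedure with this residual as right-hand side, keeping the moment estimates and drawing a fresh basis, and add the resulting correction. By linearity and the uniformity in $b$, each such cycle multiplies the squared error by at most $4C^2\rho^{-2k}$, with probability tending to one. Each cycle costs $(k/K+1)n+O(1)$ evaluations, so for fixed $t$ the number of cycles is bounded. We deduce that $e_{\rm ran}(t)\le C'e^{-R_kt}$, where $C'$ is independent of $t$ and
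$$R_k=\frac{2k\log\rho-2\log(2C)}{k/K+1}.$$
As $k\to\infty$, this rate tends to $2K\log\rho=\frac2{0.95}\log(1/q)$, which exceeds $2.1\log(1/q)$. $\square$

## 5 Conclusion

Measured by function evaluations on high-dimensional quadratics, finite differencing is the best deterministic strategy, and for large condition numbers randomization does strictly better. The worst-case gain in rate is at most a factor of two, although it is unbounded on the class of Hessians with small trace. For Gaussian Hessians, a simple over-relaxed cyclic search is optimal among all adaptive methods, including those that spend part of their budget estimating the Hessian.

These results concern quadratics with exact evaluations, and the dimension tends to infinity before $t$ does. They do not describe the later regime, after order $n^2$ evaluations, in which the whole Hessian can be learned. We have also not determined the exact worst-case randomized rate. For large $\kappa$ it lies between $1.05$ and $2$ times the deterministic rate, and locating it in that interval remains open.
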